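# Rank Overshoot in Rank-Constrained Optimization: A Sharp Angle Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian rank-adaptive algorithm of Zhou, Huang, Gallivan, Van Dooren and Absil uses an angle parameter $\epsilon_1$ to decide how much rank to add. This paper determines for which $\epsilon_1$ the ranks of the iterates are controlled by the rank of the solution. For strongly convex costs with condition number $\kappa$, the threshold is exactly $\sqrt\kappa-1/\sqrt\kappa$. The worst-case peak rank is linear in the rank of the solution above the threshold and quadratic at it. Below it, a rank-one solution can force a rank proportional to the matrix size. For weighted low-rank approximation with randomly oriented weights, the threshold is twice the coefficient of variation of the spectrum.

## 1 Introduction

We study rank-adaptive methods for the problem
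$$\min\{f(X): X\in\mathbb R^{m\times n},\ \operatorname{rank}X\le k\},\qquad m\ge n. \tag{1}$$
The method of Zhou et al. [1, 2] alternates fixed-rank optimization with rank updates. An increase adds just enough rank to bring the tangent cone within a prescribed angle of the gradient. The rule is meant to save storage, which is governed by the largest rank visited. This raises a question: *for which angles does the rule keep the rank small?*

Work on this method and its relatives has addressed convergence to stationary points [2, 3, 4] and practical performance [5]. We know of no bound on the ranks it selects, other than $k$. Such bounds exist for other algorithms. Bachmayr and Dahmen [6] enforce near-optimal ranks by repeated truncation. Axiotis and Sviridenko match any rank-$r$ matrix to accuracy $\varepsilon$ with rank $O(r\min\{\kappa\log(1/\varepsilon),\kappa^2\})$ [7] or $O(r(\kappa+\log(1/\varepsilon)))$ [8].

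The angle rule is a matrix analogue of bulk chasing in adaptive Galerkin methods. The sufficient condition for optimal algebraic rates in [9] would read $\epsilon_1>2\sqrt{\kappa-1}$ here, more than twice the threshold found below. That analysis sums a geometric series, an argument that loses optimality under exponential decay [10]. Diening and Kreuzer [11] show that a threshold is necessary in an axiomatic setting, while Diening and Storn [12] show that finite elements for the Poisson problem need none.

This paper makes three contributions. First, it finds the exact threshold for $\epsilon_1$, and the exact tolerance at which the numerical rank of the solution controls the algorithm. Second, above the threshold it bounds the total rank ever added by a multiple of $\kappa r$, when the unconstrained minimizer has rank $r$. In that case the bound has neither the dependence on accuracy nor the factor $\kappa^2$ found in [7, 8]. The multiple diverges logarithmically at the threshold, and this order is sharp. Third, it finds the threshold for random weights. The value $\epsilon_1=\sqrt3$ used in [1] lies below this threshold for the spectrum used there.

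Section 2 describes the algorithm. Section 3 states and proves the worst-case results, and Section 4 treats weighted low-rank approximation.

## 2 The Rank-Adaptive Algorithm

Throughout, $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient in the Frobenius norm $\|\cdot\|$, and $\kappa=L/\mu>1$. Its unconstrained minimizer is $A$, and $f(A)=0$. We take $k=n$, since the question is how much rank the algorithm requests. Let $d_l(Y)$ be the distance from $Y$ to the matrices of rank at most $l$. The numerical rank of $A$ at tolerance $\tau\geq0$ is
$$r_\tau(A)=\min\{l:d_l(A)\le\tau\}.$$

At a point $X$ with pseudoinverse $X^\dagger$, the normal and tangent parts of a matrix $Y$ are
$$Y_\perp=(I-XX^\dagger)Y(I-X^\dagger X),\qquad Y_\parallel=Y-Y_\perp .$$
Write $G=\nabla f(X)$, and fix $\epsilon_1>0$ and $\epsilon_2\ge0$. A rank increase in [1] requires

- Condition I: $\|G_\perp\|>\epsilon_1\|G_\parallel\|$;
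- Condition II: $\|G_\perp\|\ge\epsilon_2$.

Let $\eta_p$ be $G_\parallel$ plus a best approximation of $G_\perp$ of rank at most $p$. This is a projection of $G$ onto the tangent cone to the matrices of rank at most $\operatorname{rank}X+p$ [3]. The increase chosen in [1] is
$$p(X)=\min\{p\ge0:\|G-\eta_p\|\le\tfrac{\epsilon_1}{2}\|\eta_p\|\},\qquad \eta(X)=\eta_{p(X)}. \tag{2}$$
Put $\theta=\arctan(\epsilon_1/2)$. Since $\eta_p\perp G-\eta_p$, the test in (2) is equivalent to $\|G-\eta_p\|\le\sin\theta\,\|G\|$, and also to $\|\eta_p\|\ge\cos\theta\,\|G\|$.

**Algorithm 1** (after [1]). Given $\epsilon_3,\Delta,\bar\alpha>0$, $c_A\in(0,\frac12]$ and $c_R\in(0,1)$, repeat Step 1 followed by one of Steps 2–4.

1. Apply a descent method at fixed rank until $\|G_\parallel\|<\epsilon_3$ or $X$ has a singular value in $(0,\Delta)$.
2. If $X$ has such a singular value, reduce the rank. If the latest increase went from $Z$ to $Z^+$, the new value of $f$ must be at most $f(Z)-c_R(f(Z)-f(Z^+))$. If no reduction is acceptable, halve $\Delta$ and $\epsilon_3$.
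3. Otherwise, if Conditions I and II hold, move to $\tilde R_X(-\alpha\eta(X))$. Here $\alpha$ is the first of $\bar\alpha,\bar\alpha/2,\dots$ that decreases $f$ by at least $c_A\alpha\|\eta(X)\|^2$.
4. Otherwise, stop or decrease $\epsilon_3$.

We have fixed some details that [1] leaves open, and we read its reduction test as referring to the starting point of the line search. For the rank-related retraction we take
$$\tilde R_X(\xi)=X+\xi+(I-XX^\dagger)\xi X^\dagger\xi .$$
The upper bounds use these details only through the following notion.

**Definition 1 (Run).** Let $0<\beta\le1$. A sequence $Z_0,\dots,Z_T$ is a *$\beta$-run* if Conditions I and II hold at every $Z_t$ and, for $t<T$,
$$\operatorname{rank}Z_{t+1}\le\operatorname{rank}Z_t+p(Z_t),\qquad f(Z_{t+1})\le f(Z_t)-\frac{\beta}{2L}\|\eta(Z_t)\|^2. \tag{3}$$
Its *total increase* is $P=\sum_{t=0}^Tp(Z_t)$. Its *peak rank* is $\max_t(\operatorname{rank}Z_t+p(Z_t))$, which is at most $\operatorname{rank}Z_0+P$.

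**Lemma 1.** *Let $L'=\max\{L,\epsilon_3/(\Delta\cos\theta)\}$, with the initial values of $\epsilon_3$ and $\Delta$. Up to any iteration, the points at which Step 3 is executed form a $\beta$-run with $\beta=2Lc_Ac_R\min\{\bar\alpha,1/(8L')\}$.*

*Proof.* In bases where $X=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible,
$$\tilde R_X(\xi)=\begin{pmatrix}I&0\\ \xi_{21}\Sigma^{-1}&I\end{pmatrix}\begin{pmatrix}\Sigma+\xi_{11}&\xi_{12}\\0&\xi_{22}\end{pmatrix}.$$
So Step 3 produces a rank between $p(X)$ and $\operatorname{rank}X+p(X)$. For $\xi=-\alpha\eta$, with $\eta=\eta(X)$,
$$\|\tilde R_X(\xi)-X-\xi\|\le\frac{\|\xi_{21}\|\,\|(\xi_{11}\ \ \xi_{12})\|}{\Delta}\le\frac{\alpha^2\|G_\parallel\|^2}{2\Delta}\le\tfrac12\alpha^2L'\cos\theta\,\|\eta\|.$$
Smoothness and $\cos\theta\,\|G\|\le\|\eta\|$ give
$$f(\tilde R_X(\xi))\le f(X)-\alpha\|\eta\|^2\Big(1-\tfrac{\alpha L'}2-\tfrac{\alpha L'}2\big(1+\tfrac{\alpha L'}2\big)^2\Big).$$
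The bracket exceeds $\frac12$ when $\alpha L'\le\frac14$, so the accepted step is at least $\min\{\bar\alpha,1/(8L')\}$. Until the next increase, the other steps do not raise the rank, and they retain a fraction $c_R$ of this decrease. ∎

In particular, $\beta=c_Ac_R/4$ when $\bar\alpha\ge1/(8L)$ and $\epsilon_3\le L\Delta\cos\theta$. The lemma also holds for the truncated SVD retraction, whose distance from $X+\xi$ is no larger.

## 3 Main Theoretical Results

Let $\theta_*=\arcsin\frac{\kappa-1}{\kappa+1}$. By the Kantorovich inequality, this is the largest angle through which a positive definite matrix of condition number $\kappa$ can turn a vector. Define
$$\epsilon_*=2\tan\theta_*=\sqrt\kappa-\frac1{\sqrt\kappa},\qquad \rho=\frac{\cos\theta}{\cos\theta_*},$$
$$a=\frac12\Big(\frac1\mu+\frac1L\Big),\qquad \tau_*=a(\sin\theta-\sin\theta_*)\,\epsilon_2 .$$
Thus $\epsilon_1>\epsilon_*$ if and only if $\rho<1$.

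**Theorem 1 (Linear Bound).** *Let $\epsilon_1>\epsilon_*$, $0<\delta\le1$ and $\tau=(1-\delta)\tau_*$. Every $\beta$-run satisfies*
$$P\le\frac{6\kappa}{\beta\delta^2}\,\ln\frac{10}{1-\rho}\ r_\tau(A).$$

Taking $\delta=1$ bounds $P$ by a multiple of $\operatorname{rank}A$, even when $\epsilon_2=0$. The multiple does not depend on the dimensions, the starting point or the singular values of $A$.

**Theorem 2 (Boundary Case).** *Let $\epsilon_1\ge\epsilon_*$. Every $\beta$-run satisfies $P\le C\,r_{\tau_*}(A)^2$, where $C$ depends only on $\kappa$, $\beta$ and $\epsilon_1$.*

The lower bounds use the weighted approximation cost of [1], rescaled as
$$f(X)=\tfrac12\langle X-A,W(X-A)\rangle,\qquad \mu I\preceq W\preceq LI. \tag{4}$$

**Theorem 3 (Blow-up).** *Let $\tau\ge0$, and suppose that $\epsilon_1<\epsilon_*$ or $\tau>\tau_*$. There is $c>0$ such that, for all $m\ge n\ge2$, some cost (4) with $r_\tau(A)\le1$ makes Algorithm 1, started at $0$, jump to rank at least $c(n-1)$. If $\epsilon_1<\epsilon_*$, one can take $\operatorname{rank}A=1$ and $c=1-\sin^2\theta/\sin^2\theta_*$.*

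Hence **$r_\tau(A)$ bounds the rank added, independently of the dimensions, if and only if $\epsilon_1\ge\epsilon_*$ and $\tau\le\tau_*$.**

**Theorem 4 (Sharp Growth).** *Let $\epsilon_1\ge\epsilon_*$ and $0<\beta\le1$. For every sufficiently large $r$ there are dimensions $m,n$, a cost (4) with $\operatorname{rank}A=r$, and a $\beta$-run from $0$ whose peak rank is at least*
$$\frac{\kappa-1}{2\beta}\,\ln\frac1{1-\rho^2}\ r\quad\text{if }\epsilon_1>\epsilon_*,\qquad\qquad\frac{r(r+1)}2\quad\text{if }\epsilon_1=\epsilon_* .$$

For $\kappa\ge2$ and $\frac12\le\rho<1$, Theorem 1 with $\delta=1$ is therefore sharp up to an absolute constant. Theorem 4 is a worst case over runs, so a particular inner solver may do better. Theorem 3 holds for every inner solver.

### 3.1 Proofs of the upper bounds

At a point $X$, put $E=X-A$, $J=\langle G,E\rangle$ and $F=2f(X)/\mu$. Note that $E_\perp=-A_\perp$. By [13, Th. 2.1.12], $(L+\mu)J\ge\|G\|^2+\mu L\|E\|^2$. Completing the square and applying the arithmetic-geometric mean inequality give, respectively,
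$$\|E-aG\|\le a\sin\theta_*\|G\|,\qquad J\ge\cos\theta_*\|G\|\|E\|. \tag{5}$$
We also use $a(1-\sin\theta_*)=1/L$ and the standard inequalities
$$F\ge\|E\|^2,\qquad J\ge\tfrac\mu2(F+\|E\|^2),\qquad\|G\|^2\le LJ,\qquad\|G\|^2\le\mu LF. \tag{6}$$
The singular value inequalities used below are in [14], and $\|\cdot\|_*$ is the nuclear norm.

Fix $\vartheta\in(0,\pi/2)$, $\bar\rho\in(0,1)$, $\delta\in(0,1]$ and $\tau\ge0$. Call a pair $(X,p)$ with $p\ge1$ *admissible* if

- (a) $\|G-\eta_{p-1}\|>\sin\vartheta\,\|G\|$;
- (b) $\cos\vartheta\,\|G\|\|E\|\le\bar\rho J$;
- (c) $\tau=0$ or $\tau\le(1-\delta)a(\sin\vartheta-\sin\theta_*)\|G\|$.

**Lemma 2 (One Increase).** *Let $(X,p)$ be admissible, and let $A=M+S+H$ with $\operatorname{rank}M\le j$ and $\|H\|\le\tau$. Then*
$$\delta J\sqrt p\le\|\eta_p\|\Big(\sqrt j\,\|E\|+\frac{\|S_\perp\|_*}{1-\bar\rho}\Big).$$

*Proof.* Let $s_i$ and $x_i$ be the singular values of $G_\perp$ and $E_\perp$, in decreasing order and padded with zeros. Put
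$$J_l=\sum_{i>l}s_ix_i,\qquad R_l=\Big(\sum_{i>l}s_i^2\Big)^{1/2}=\|G-\eta_l\|.$$
The inequalities of von Neumann and Cauchy–Schwarz give
$$J\le\|G_\parallel\|\|E_\parallel\|+\sum_is_ix_i\le\|\eta_l\|\|E\|+J_l. \tag{7}$$
For $l\ge j$, Weyl's inequality gives $x_{l+i}\le\sigma_i(S_\perp+H_\perp)$. The map $Y\mapsto\sum_is_{l+i}\sigma_i(Y)$ is subadditive, being a nonnegative combination of Ky Fan norms. Therefore
$$J_l\le s_{l+1}\|S_\perp\|_*+\tau R_l\qquad(l\ge j). \tag{8}$$
Note also that $s_p\le\|\eta_p\|/\sqrt p$.

Suppose first that $p\le j$. Then $\|\eta_j\|\le\sqrt{j/p}\,\|\eta_p\|$ and $s_{j+1}\le s_p$. By (c) and (6),
$$\tau R_j\le(1-\delta)\|G\|^2/L\le(1-\delta)J.$$
The claim follows from (7) and (8) with $l=j$.

Now suppose that $p>j$, and take $l=p-1$. By (a), $\|\eta_l\|<\cos\vartheta\,\|G\|$, so (b) and (7) give $J_l\ge(1-\bar\rho)J$. Mirsky's inequality and (5) give
$$\sum_i(x_i-as_i)^2\le\|E_\perp-aG_\perp\|^2\le a^2\sin^2\theta_*\|G\|^2 .$$
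Consequently, using (a) again,
$$J_l\ge aR_l^2-a\sin\theta_*\|G\|R_l\ge a(\sin\vartheta-\sin\theta_*)\|G\|R_l .$$
By (c), $\tau R_l\le(1-\delta)J_l$. Then (8) yields $\delta(1-\bar\rho)J\le\delta J_l\le s_p\|S_\perp\|_*$, which proves the claim. ∎

The next lemma sums these estimates by letting the splitting of $A$ vary with the current error. Grouping the coefficients of the target by scale is an idea from Zhang's analysis of orthogonal matching pursuit [15]. Here there is no support set that only grows, because the inner solver rotates the singular subspaces. Estimate (9) below takes its place.

**Lemma 3 (Summation).** *Let $(Z_t)$ be a $\beta$-run. If $1\le p_t\le p(Z_t)$ and every $(Z_t,p_t)$ is admissible, then*
$$\sum_tp_t\le\frac{6\kappa}{\beta\delta^2}\,\ln\frac{10}{1-\bar\rho}\ r_\tau(A).$$

*Proof.* Let $r=r_\tau(A)$, let $A=\sum_i\sigma_iu_iv_i^T$ be an SVD, and let $H$ be the sum of the terms with $i>r$. Put $w_i=\sum_{l=i}^r\sigma_l^2$, with $w_{r+1}=0$. Define $g=1/\sigma_i$ on $(w_{i+1},w_i]$ for $i\le r$, and $g=0$ on $(w_1,\infty)$. Then $\int_0^\infty g^2=r$.

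Set $K=100/(1-\bar\rho)^2$. Given $z>0$, call an index $i\le r$ *small* if $w_i\le z/K$, *large* if $w_i\ge Kz$, and *middle* otherwise. Let $M$ collect the $j(z)$ middle terms of the SVD, and let $S$ collect the small and large terms.

The small terms have nuclear norm at most $\int_0^{z/K}g$. Every large index satisfies $1/\sigma_i\le g(Kz)$. Moreover, at any point $X$, Cauchy–Schwarz gives
$$\sum_i\sigma_i^2\,\|(I-XX^\dagger)u_i\|\,\|(I-X^\dagger X)v_i\|\le\|(I-XX^\dagger)A\|\,\|A(I-X^\dagger X)\|\le\|E\|^2. \tag{9}$$
It follows that
$$\|S_\perp\|_*\le\int_0^{z/K}g+\|E\|^2g(Kz).$$

Take $X=Z_t$ and $0<z\le F_t:=2f(Z_t)/\mu$. By (6), $J$ is at least each of $\mu\sqrt z\,\|E\|$, $\mu z/2$ and $\mu\|E\|^2$. Lemma 2 therefore gives
$$p_t\le\frac{\|\eta(Z_t)\|^2}{\delta^2\mu^2}\,h(z)^2,\qquad h(z)=\sqrt{\frac{j(z)}z}+\frac1{1-\bar\rho}\Big(\frac2z\int_0^{z/K}g+g(Kz)\Big). \tag{10}$$
The function $h$ does not depend on $t$. Let $b_t=\beta\|\eta(Z_t)\|^2/(\mu L)>0$. By (3) and (6), the intervals $(F_t-b_t,F_t]$ are disjoint subsets of $(0,\infty)$. Averaging (10) over the $t$-th interval and summing over $t$ gives
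$$\sum_tp_t\le\frac\kappa{\beta\delta^2}\int_0^\infty h^2 .$$

Index $i$ is middle exactly when $w_i/K<z<Kw_i$, so $\int_0^\infty j(z)\,dz/z=2r\ln K$. Hardy's inequality [16, Th. 327] states that $\|z^{-1}\int_0^zg\|_{L^2}\le2\|g\|_{L^2}$. Hence, with $\ell=\ln\frac{10}{1-\bar\rho}>2$,
$$\|h\|_{L^2}\le\sqrt{2r\ln K}+\frac{5}{1-\bar\rho}\sqrt{\frac rK}=\sqrt r\,\big(2\sqrt\ell+\tfrac12\big)\le\sqrt{6r\ell}.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 3 with $\vartheta=\theta$, $\bar\rho=\rho$ and $p_t=p(Z_t)$, which is positive by Condition I. Property (a) is the minimality in (2), (b) follows from (5), and (c) follows from Condition II. ∎

*Proof of Theorem 2.* Let $r=r_{\tau_*}(A)$. At each $Z_t$, (5) and Condition II give
$$a\|G-\eta_r\|=d_r(aG_\perp)\le\|aG-E\|+d_r(A_\perp)\le a\sin\theta_*\|G\|+\tau_*\le a\sin\theta\,\|G\|.$$
Thus $p(Z_t)\le r$. To count the increases, apply Lemma 3 with $p_t=1$, $\tau=\tau_*$ and
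$$\vartheta=\arctan\epsilon_1>\theta,\qquad\bar\rho=\frac{\cos\vartheta}{\cos\theta_*},\qquad1-\delta=\frac{\sin\theta-\sin\theta_*}{\sin\vartheta-\sin\theta_*}.$$
Now (a) is Condition I, and (b) and (c) hold as before. So $T+1\le Cr$, and $P\le Cr^2$. ∎

### 3.2 Proofs of the lower bounds

Both proofs use the same weight. Let $D,Y$ be orthogonal matrices of unit norm in the sense of the Frobenius inner product, and let $V=\cos\psi\,D+\sin\psi\,Y$ with $0<\psi<\pi/2$. Let $\mathcal H$ be the hyperplane reflection of $\mathbb R^{m\times n}$ that exchanges $V$ and $-Y$. Define $W^{-1}=a(I+\sin\theta_*\,\mathcal H)$. Then $W$ has eigenvalues $\mu$ and $L$, it acts as $\mu I$ on $\{D,Y\}^\perp$, and
$$W^{-1}V=a\cos\psi\,D+a(\sin\psi-\sin\theta_*)\,Y. \tag{11}$$

*Proof of Theorem 3.* Take the $m\times n$ matrices $D=\operatorname{diag}(1,0,\dots,0)$ and $Y=(n-1)^{-1/2}\operatorname{diag}(0,1,\dots,1)$. Let $A=\gamma W^{-1}V$ with $\gamma>\epsilon_2$.

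If $\theta<\theta_*$, choose $\psi=\theta_*$. Then $A$ has rank one by (11). Otherwise $\tau>\tau_*$, and we choose $\psi>\theta$ and $\gamma$ so close to $\theta$ and $\epsilon_2$ that $\gamma a(\sin\psi-\sin\theta_*)\le\tau$. Then $r_\tau(A)\le1$. These choices do not depend on the dimensions.

At $X=0$ we have $G=G_\perp=-\gamma V$, so Step 3 is executed. Since $V$ has $n-1$ singular values equal to $\sin\psi/\sqrt{n-1}$,
$$\|G-\eta_p\|^2\ge\gamma^2\sin^2\psi\,\Big(1-\frac p{n-1}\Big).$$
The test (2) therefore forces $p(0)\ge(n-1)(1-\sin^2\theta/\sin^2\psi)$. ∎

*Proof of Theorem 4.* Take diagonal matrices $D_1,Y_1,\dots,D_r,Y_r$ with disjoint supports. Each $D_i$ has one nonzero entry, equal to $1$, and each $Y_i$ has $N$ nonzero entries, equal to $N^{-1/2}$. Leave $r^2$ further diagonal positions unused. Define $W$ as above on each plane $\operatorname{span}(D_i,Y_i)$, with $\psi=\theta_*$, and as $\mu I$ on the orthogonal complement of these planes. By (11),
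$$WD_i=\sqrt{\mu L}\,(\cos\theta_*D_i+\sin\theta_*Y_i).$$
Put
$$q=1-\frac{2\beta}{\kappa+1},\qquad\sigma_i=\gamma q^{i/2},\qquad A_t=\sum_{i\le t}\sigma_iD_i,\qquad A=A_r .$$

For $0\le t<r$, the gradient at $A_t$ is $-\sum_{i>t}\sigma_iWD_i$, and its tangent part vanishes. Condition I holds, and so does Condition II for large $\gamma$. For large $N$, the $r-t$ largest singular values of this gradient belong to $D_{t+1},\dots,D_r$. Hence
$$\frac{\|\eta_p\|^2}{\|G\|^2}=\cos^2\theta_*\,\frac{1-q^p}{1-q^{r-t}}\qquad(0\le p\le r-t).$$
Since $\rho\le1$, it follows that $p_t:=p(A_t)$ is at most $r-t$ and is the least $p$ with
$$1-q^p\ge\rho^2(1-q^{r-t}). \tag{12}$$
Also $f(A_t)=\frac12\sqrt{\mu L}\cos\theta_*\sum_{i>t}\sigma_i^2$, and so
$$\frac\beta{2L}\|\eta(A_t)\|^2\le\frac{\beta\mu}2\cos^2\theta_*\sum_{i>t}\sigma_i^2=(1-q)f(A_t)<f(A_t)-f(A_{t+1}).$$

Now let $Z_t=A_t+\zeta C_t$, where $C_t$ has $\sum_{l<t}(p_l-1)$ ones in unused diagonal positions and zeros elsewhere. This leaves $G_\perp$ unchanged and makes $G_\parallel=\mu\zeta C_t$. In the test (2), the left side is unchanged and the right side grows by $O(\zeta)$. For small $\zeta>0$ we thus have $p(Z_t)=p_t$, while Conditions I and II and the strict decrease persist. So $Z_0,\dots,Z_{r-1}$ is a $\beta$-run with $\operatorname{rank}Z_t=\sum_{l<t}p_l$. Its peak rank is $\sum_{t<r}p_t$.

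If $\rho=1$, then (12) gives $p_t=r-t$, and the sum is $r(r+1)/2$. If $\rho<1$, then (12) gives $p_t=\lceil\ln(1-\rho^2)/\ln q\rceil$ whenever $r-t$ exceeds a constant independent of $r$. The claim for large $r$ follows from the strict inequality
$$\ln(1/q)<(1-q)/q\le2\beta/(\kappa-1).\qquad∎$$

## 4 Application

The weights of Section 3.2 are adversarial. We now show that the transition also occurs for randomly oriented weights, from every low-rank starting point and for every inner solver.

Let $n\to\infty$ with $n/m\to y\in(0,1]$. In (4), let $W=U\Lambda U^T$, where $U$ is Haar distributed on $SO(mn)$. The matrix $\Lambda$ is deterministic and diagonal with entries in $[\mu,L]$. Their mean tends to $\bar\lambda$ and their standard deviation tends to $\nu\bar\lambda$, with $\nu>0$. Put $\theta_\nu=\arctan\nu$.

Let $Q_y$ be the quantile function of the Marchenko–Pastur law with mean $1$ and support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. The function $\Psi(z)=\int_0^{1-z}Q_y$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$.

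**Theorem 5 (Random Weights).** *Let $q=q(n)$ be positive integers with $q=o(n)$.*

*(i) If $\epsilon_1<2\nu$, then $p(X)/n\to x$ in probability, uniformly over all pairs $X\ne A$ of rank at most $q$, where*
$$\Psi(x)=\frac{\sin^2\theta}{\sin^2\theta_\nu},\qquad\text{and hence}\qquad x\ge\frac{1-\sin^2\theta/\sin^2\theta_\nu}{(1+\sqrt y)^2}>0 .$$

*(ii) If $\epsilon_1>2\nu$, fix $\bar\rho\in(\cos\theta/\cos\theta_\nu,1)$ and put $C=\frac{6\kappa}\beta\ln\frac{10}{1-\bar\rho}$. With probability tending to one, $P\le C\operatorname{rank}A$ for every $A$ of rank at most $q$ and every $\beta$-run with $\operatorname{rank}Z_0\le q$.*

*Proof.* Let $s=o(n)$ and $l/n\to z\in(0,1)$. We claim that, in probability and uniformly over matrices $E$ of norm one and rank at most $s$,
$$\langle E,WE\rangle\to\bar\lambda,\qquad\|WE\|\to\bar\lambda\sqrt{1+\nu^2},\qquad d_l(WE)\to\bar\lambda\nu\sqrt{\Psi(z)}. \tag{13}$$

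First fix a deterministic sequence of such matrices. The vector $U^TE$ is a normalized Gaussian vector, so the first two limits follow from the law of large numbers. The law of $W$ is invariant under conjugation by rotations that fix $E$. Therefore
$$WE=\langle E,WE\rangle E+\big(\|WE\|^2-\langle E,WE\rangle^2\big)^{1/2}\,\Xi,$$
with $\Xi$ uniform on the unit sphere of the hyperplane orthogonal to $E$. Realize $\Xi$ as the normalized projection of a standard Gaussian $m\times n$ matrix $\Gamma$. Then $\|\Xi-\Gamma/\sqrt{mn}\|\to0$ in probability.

The empirical spectrum of $\Gamma^T\Gamma/m$ tends to the Marchenko–Pastur law [17, Ch. 3], so $d_{l\pm s}(\Xi)^2\to\Psi(z)$. The third limit follows because
$$d_{l+s}(Y)\le d_l(Y+cE)\le d_{l-s}(Y)$$
for every matrix $Y$ and scalar $c$.

The three quantities in (13) are bounded by $L$, and the sequence $E$ was arbitrary. Their expectations therefore converge uniformly in $E$. Each quantity is $2L$-Lipschitz in $U$ and in $E$. By concentration on $SO(mn)$ [18, Th. 5.17], each deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c_0mn\varepsilon^2/L^2)$, where $c_0>0$ is absolute. For $0<\varepsilon<1$, the matrices of norm one and rank at most $s$ have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(m+n+1)s}=e^{o(mn)}$ [19, Lemma 3.1]. A union bound proves the claim.

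For (i), take $s=2q$. We have $G=W(X-A)$ and $\operatorname{rank}G_\parallel\le2q$, so
$$d_{p+2q}(G)\le d_p(G_\perp)=\|G-\eta_p\|\le d_p(G).$$
For $p=\lfloor zn\rfloor$, (13) gives $\|G-\eta_p\|^2/\|G\|^2\to\sin^2\theta_\nu\,\Psi(z)$ uniformly. With probability tending to one, the test (2) thus fails at any fixed $z<x$ and succeeds at any fixed $z>x$. The bound on $x$ follows from $1-\Psi(x)\le(1+\sqrt y)^2x$.

For (ii), take $s=\lceil(C+2)q\rceil$. By (13), with probability tending to one, property (b) holds with $\vartheta=\theta$ whenever $\operatorname{rank}(X-A)\le s$. This rank bound holds at $Z_0$. If it holds at $Z_0,\dots,Z_t$, then Lemma 3 with $\tau=0$ and $\delta=1$ gives $\sum_{i\le t}p(Z_i)\le C\operatorname{rank}A$. By (3), the rank bound then holds at $Z_{t+1}$. Induction completes the proof. ∎

The experiments of [1] use $\epsilon_1=\sqrt3$ and $n/m=1/8$. The eigenvalues of $W$ are logarithmically spaced with ratio $100$ and then multiplied by uniform factors from $[0.5,1.5]$. In the limit, this spectrum has
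$$1+\nu^2=\frac{13}{12}\cdot\frac{101}{198}\,\ln100\approx2.545 .$$
Table 1 lists the resulting thresholds.

| Weights | Threshold for $\epsilon_1$ | Behavior at $\epsilon_1=\sqrt3$ |
|---|---|---|
| Arbitrary, $\kappa<(5+\sqrt{21})/2\approx4.79$ | below $\sqrt3$ | $P=O(\operatorname{rank}A)$ |
| Worst case, $\kappa=100$ | $9.9$ | a rank-one $A$ forces rank at least $0.55(n-1)$ |
| Spectrum of [1], Haar eigenvectors, $n\to\infty$ | $2\nu\approx2.49$ | every increase from rank $o(n)$ adds at least $0.16\,n$ |

*Table 1: Consequences of Theorems 1, 3 and 5. The last row assumes $\operatorname{rank}A=o(n)$ and holds with probability tending to one.*

These conclusions do not conflict with the measurements in [1]. Those report final ranks for $n=10$ and $k\le7$, with eigenvectors obtained from the QR factorization of a uniform random matrix. On large instances with the same spectrum and Haar eigenvectors, however, the first increase requests a fixed fraction of full rank. Raising $\epsilon_1$ from $\sqrt3$ to $2.5$ keeps the total increase within a constant multiple of the true rank.
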